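\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{eg}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\def\dbR{\mathbb{R}}\def\dbE{\mathbb{E}}\def\dbP{\mathbb{P}}\def\dbH{\mathbb{H}}
\def\cM{\mathcal{M}}\def\cP{\mathcal{P}}\def\cX{\mathcal{X}}\def\cE{\mathcal{E}}\def\cL{\mathcal{L}}
\def\bF{\mathbf{F}}\def\bH{\mathbf{H}}\def\bW{\mathbf{W}}\def\bd{\mathbf{d}}\def\bfe{\mathbf{e}}
\def\th{\theta}\def\tth{{\tilde\theta}}\def\l{\lambda}\def\e{\varepsilon}\def\pa{\partial}
\def\1{\mathbf{1}}\def\la{\langle}\def\ra{\rangle}
\newcommand{\dm}[1]{\frac{\delta #1}{\delta\mu}}

\begin{document}

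\title{\bf Heterogeneous Mean Field Games and Global Well-posedness:\\ Hierarchical Monotonicity and the Master Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which interactions make a Heterogeneous Mean Field Game (HMFG) globally well-posed, whatever the private preferences of the players. We work with unit idiosyncratic volatility and no common noise. The interaction is a time-independent, possibly non-separable Hamiltonian. It is convex in the momentum, regular in state and momentum with uniform bounds, Lipschitz in the law ensemble, and only measurable in the type. We call it \emph{hierarchically monotone} if the types can be ranked so that no type reacts to higher ranks and, inside each rank of positive mass, the interaction is separable and Lasry-Lions monotone for some positive weight on the types. Under this condition the HMFG has a unique equilibrium, on every horizon and for every regular convex private Hamiltonian. The equilibrium is Lipschitz in the initial ensemble, with a constant independent of the ranks and weights. If the interaction is also smooth in the ensemble, the master equation has a unique global classical solution. Conversely, in state dimension at least two and without terminal interaction, if every such private Hamiltonian gives exactly one equilibrium, then the interaction is hierarchically monotone.
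\end{abstract}

\noindent{\bf Keywords:} Heterogeneous Mean Field Game, master equation, global well-posedness, monotonicity, graphon

\medskip
\noindent{\it 2020 AMS Mathematics Subject Classification:} 91A16, 49N80, 35R15, 91A43, 93E20

\section{Introduction}

The theory of Mean Field Games (MFG), due to Huang-Malham\'e-Caines \cite{HMC} and Lasry-Lions \cite{LL}, describes the equilibria of a large population of identical players. Graphon models allow a continuum of types connected by a network, see Caines-Huang \cite{CH}, Aurell-Carmona-Lauri\`ere \cite{ACL} and Lacker-Soret \cite{LS}. Qiao \cite{Qiao} recently placed such models in one framework, the Heterogeneous Mean Field Game (HMFG), where each type reacts to the whole ensemble $\mu=(\mu^\th)_{\th\in I}$ of laws through an arbitrary Lipschitz functional. That paper treats short horizons, derives the master equation, and leaves its global well-posedness open.

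For identical players, the classical route to long horizons is the Lasry-Lions monotonicity condition. Its strength is that it concerns the interaction alone. Once it holds, the private part of the Hamiltonian may be any regular convex function. This matters even more in a heterogeneous population, where the private part changes from type to type and is rarely known to the modeler. We therefore ask: \emph{for which interactions is the HMFG well-posed for all private Hamiltonians?} The obvious candidate is the Lasry-Lions inequality integrated over the types, but it cannot be the answer. Multiplying the payoff of one type by a positive constant does not change the game, yet it can destroy that inequality. Also, if each type reacts only to the types before it, one expects to need no monotonicity.

In this paper we show that these two effects account for everything. We call an interaction \emph{hierarchically monotone} if there are a rank $r(\th)$ and a weight $w(\th)>0$ with three properties. No type reacts to types of higher rank. Inside a rank of positive mass, the interaction is separable. Inside such a rank, it satisfies the Lasry-Lions inequality with weight $w$. The ranks may form a continuum, the weight need not be integrable, and no sign or separability condition is placed on the influence of lower ranks. Our main result, Theorem \ref{main}, says that this condition is necessary and sufficient for the HMFG to have exactly one equilibrium for all private Hamiltonians. For interactions that are smooth in $\mu$, it is also necessary and sufficient for the master equation to have a global classical solution for all of them. Throughout, the volatility is the identity, the interaction does not depend on time, and the data satisfy the bounds of Definition \ref{field} and Assumption \ref{lip}. Private Hamiltonians may depend on type, time and state. Sufficiency holds in every dimension and allows a terminal interaction. Necessity is proved in dimension $d\ge2$, for games without terminal interaction.

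For sufficiency, two standard tools are missing. The ensembles are not compact, because the data are only measurable in $\th$, so Schauder's theorem does not apply. There is also no single energy inequality, because of the ranks and the unbounded weights. We instead order the types by the size of their response to a perturbation and run a Gronwall argument along that order. The resulting estimate involves neither $r$ nor $w$. It gives uniqueness, existence by continuation, and the invertibility of the linearized system needed for the master equation.

For necessity, the rank and the weight have to be extracted from well-posedness. We first show that well-posedness excludes any group of types for which a joint change of behavior is self-fulfilling. We then read the rank off the lattice of sets of types that ignore their complement. On each rank, the Hahn-Banach theorem gives only finitely additive weights. A Harnack-type inequality, which bounds the weight of a set by the weight of any set that influences it, turns them into a strictly positive density.

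We now describe related work. Global classical solutions of the homogeneous master equation were obtained under Lasry-Lions monotonicity by Cardaliaguet-Delarue-Lasry-Lions \cite{CDLL} and Chassagneux-Crisan-Delarue \cite{CCD}. Other sufficient conditions, which also constrain the private Hamiltonian, are due to Gangbo-M\'esz\'aros-Mou-Zhang \cite{GMMZ}, Mou-Zhang \cite{MZ} and Graber-M\'esz\'aros \cite{GM}. With a continuum of types, uniqueness under integrated monotonicity conditions appears in \cite{LS} and in Wang-Xia \cite{WX}. Djete \cite{Djete} constructs equilibria for graphon interactions, and Redaelli \cite{Red} obtains a labeled master equation from linear-quadratic Nash systems. For finitely many populations, weighted monotonicity is a known sufficient condition, see Cirant \cite{Cirant} and Bardi-Fischer \cite{BF}; the idea of weights goes back to Rosen \cite{Rosen}. The paper \cite{BF} gives examples of non-uniqueness and notes the distance between these examples and the sufficient conditions, already for two populations.

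We borrow several ideas. Producing two equilibria from a saturated control and the sign of a derivative of the value function follows \cite{BF}. The continuation method is that of Hu-Peng \cite{HP}, and the passage from the linearized system to the master equation follows \cite{CDLL}. Our weights are analogous to the diagonal scalings that Megretski-Treil \cite{MT} and Shamma \cite{Shamma} showed to be necessary for stability under time-varying uncertainty. Our rank is a nonlinear analogue of Ringrose's triangular form \cite{Ringrose}.

Section \ref{sect-setup} collects notation and estimates for a single type. Section \ref{sect-HMFG} introduces the game and hierarchical monotonicity, and states the main theorem with examples. Sufficiency is proved in Section \ref{sect-global} and necessity in Section \ref{sect-nec}. Section \ref{sect-master} treats the master equation.

\section{Setup}\label{sect-setup}
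\subsection{Law Ensembles}

Fix $T>0$ and $d\ge1$. The type space is $I=[0,1]$ with a Borel probability measure $\l$. Lebesgue measure gives the setting of \cite{Qiao}, and a finitely supported $\l$ gives finitely many populations. All sets of types and all maps on $I$ are Borel. Equalities between ensembles are understood $\l$-a.e. We write $\la\varphi,\nu\ra=\int\varphi\,d\nu$ and $\|\nu\|_{TV}=\sup_{|\varphi|\le1}\la\varphi,\nu\ra$.

An \emph{ensemble} is a map $\mu:I\to\cP_1(\dbR^d)$, and a \emph{flow} is a map $m:I\to C([0,T];\cP_1(\dbR^d))$. Put
\[
d_1(\mu,\nu)=\int_IW_1(\mu^\th,\nu^\th)\,\l(d\th),\quad
\bW(m^\th,n^\th)=\sup_{s}W_1(m^\th_s,n^\th_s),\quad
\bd(m,n)=\int_I\bW(m^\th,n^\th)\,\l(d\th).
\]
Let $\cM_0$ and $\cM$ be the ensembles and the flows at finite distance from $\delta_0$. Both are complete separable metric spaces, and $s\mapsto m_s\in\cM_0$ is continuous for $m\in\cM$. A flow started at time $t$ is extended by $m_s=m_t$ for $s<t$. As in \cite{Qiao}, a linear functional derivative of $V:\cM_0\to\dbR$ is a function $\dm{V}$ with
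\begin{equation}\label{lfd}
V(\nu)-V(\mu)=\int_0^1\!\!\int_I\Big\la\dm{V}\big((1-\sigma)\mu+\sigma\nu,\cdot,\tth\big),\nu^\tth-\mu^\tth\Big\ra\l(d\tth)\,d\sigma .
\end{equation}

A \emph{diffusion with drift $\alpha$} is a weak solution of $dX_s=\alpha(s,X_s)ds+dB_s$, where $\alpha$ is bounded and Borel. Only laws enter our arguments, so no Fubini extension is needed. If $\rho,\rho'$ are the laws of diffusions with drifts $\alpha,\alpha'$ and $\rho_t=\rho'_t$, then Girsanov's theorem and Pinsker's inequality give
\begin{equation}\label{pinsker}
\|\rho_s-\rho'_s\|_{TV}^2\le\int_t^s\la|\alpha-\alpha'|^2(s',\cdot),\rho_{s'}\ra\,ds'.
\end{equation}
If a drift $\alpha(\th,s,x,\mu)$ is bounded and uniformly Lipschitz in $(x,\mu)$, the corresponding McKean-Vlasov equation has a unique solution in $\cM$, by Picard iteration.

\subsection{Estimates for a Single Type}

For functions on $\dbR^d$, let $|\cdot|_0$ be the supremum norm and $|\cdot|_1$ the supremum norm plus the Lipschitz constant. Let $|\cdot|_{5/2}$ and $|\cdot|_3$ be the norms of $C^{2,1/2}_b$ and $C^3_b$.

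\begin{defn}\label{field}
A \emph{field} is a pair $f=(\phi,g)$ of Borel functions $\phi(\th,s,x,p)$ and $g(\th,x)$, with $\phi$ continuous in $(s,x,p)$ and $C^3$ in $p$, such that
\[
\|f\|:=\sup_{\th,s,p}\max\Big\{|\phi(\th,s,\cdot,0)|_1,\ |\pa_p\phi(\th,s,\cdot,p)|_1,\ |\pa^2_p\phi(\th,s,\cdot,p)|_0,\ |\pa^3_p\phi(\th,s,\cdot,p)|_0,\ |g(\th,\cdot)|_3\Big\}
\]
is finite. The fields form a Banach space $\cX$. A field is \emph{convex} if $\phi$ is convex in $p$.
\end{defn}

To a field $f$ we attach the solution $u=u[f]$ of
\begin{equation}\label{hjb}
\pa_su+\tfrac12\Delta u+\phi(\th,s,x,\pa_xu)=0,\qquad u(\th,T,\cdot)=g(\th,\cdot),
\end{equation}
the drift $\alpha[f]=\pa_p\phi(\cdot,\pa_xu)$, and the \emph{response} $R_{t,\mu}[f]\in\cM$. The component $R_{t,\mu}[f]^\th$ is the flow of laws of the diffusion with drift $\alpha[f](\th,\cdot)$ and law $\mu^\th$ at time $t$. The next three lemmas are standard. Their constants depend only on $d$, $T$ and $K$.

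\begin{lem}\label{linear}
Let $|\beta|\le K$ and let $\ell$ be bounded. If $v$ is a bounded classical solution of $\pa_sv+\frac12\Delta v+\beta\cdot\pa_xv+\ell=0$ with bounded gradient, then
\begin{align}
|v(s)|_1&\le C\Big(|v(T)|_1+\int_s^T(s'-s)^{-1/2}|\ell(s')|_0\,ds'\Big),\label{linA}\\
\sqrt{T-s}\,|\pa_xv(s)|_0&\le C\Big(|v(T)|_0+\sup_{s'}\sqrt{T-s'}\,|\ell(s')|_0\Big).\label{linB}
\end{align}
\end{lem}
\begin{proof}
Let $P$ be the heat semigroup. Then $v(s)=P_{T-s}v(T)+\int_s^TP_{s'-s}(\beta\cdot\pa_xv+\ell)(s')ds'$. Use $|\pa_xP_s\psi|_0\le Cs^{-1/2}|\psi|_0$ and the Gronwall lemma for weakly singular kernels \cite[Lemma 7.1.1]{Henry}.
\end{proof}

\begin{lem}\label{response}
Let $\|f\|,\|f'\|\le K$. Equation \eqref{hjb} has a unique bounded classical solution with bounded gradient. It is Borel in $\th$, it satisfies $|u(\th,s)|_{5/2}+|\pa_su(\th,s)|_0\le C$, and $|\alpha[f](\th,s)|_1\le C$. For all $\th$ and $s$,
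\begin{align}
|(u[f]-u[f'])(\th,s)|_1+|(\alpha[f]-\alpha[f'])(\th,s)|_0&\le C\|f-f'\|,\label{ulip}\\
\bW\big(R_{t,\mu}[f]^\th,R_{t',\nu}[f']^\th\big)&\le C\big(\|f-f'\|+|t-t'|^{1/2}+W_1(\mu^\th,\nu^\th)\big).\label{Rlip}
\end{align}
\end{lem}
\begin{proof}
Since $\phi$ is Lipschitz in $p$, the Picard iterates of Duhamel's formula converge uniformly, together with their gradients. They are Borel in $\th$. They are bounded in $|\cdot|_{5/2}$, because $|P_s\psi|_{5/2}\le Cs^{-3/4}|\psi|_1$ and $|\phi(\cdot,\pa_xu)|_1\le C(1+|u|_{5/2})$. The limit has a source that is continuous, and Lipschitz in $x$, so it is classical. Uniqueness and \eqref{ulip} follow from \eqref{linA}. The drifts are bounded and Lipschitz in $x$, so synchronous coupling gives \eqref{Rlip}.
\end{proof}

\begin{lem}\label{LLlem}
Let $f=(\phi,g)$ and $f'=(\phi',g')$ be convex fields of norm at most $K$. Fix a type $\th$ for which $\phi-\phi'$ does not depend on $p$, and omit it from the notation. Let $\alpha,\alpha'$ be the drifts, let $\rho,\rho'$ be the responses from $(t,\mu)$, and put $\cE^2=\int_t^T\la|\alpha-\alpha'|^2,\rho_s\ra ds$. Then $\|\rho_s-\rho'_s\|_{TV}\le\cE$, $\bW(\rho,\rho')\le C\cE$, and
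\begin{equation}\label{LLineq}
\int_t^T\la(\phi-\phi')(s,\cdot,0),\rho_s-\rho'_s\ra\,ds+\la g-g',\rho_T-\rho'_T\ra\ \ge\ \frac{\cE^2}{2K}.
\end{equation}
\end{lem}
\begin{proof}
The first two bounds follow from \eqref{pinsker} and from synchronous coupling. Apply It\^o's formula to $u-u'$ along both diffusions and subtract. The left side of \eqref{LLineq} becomes
\[
\int_t^T\la D(\pa_xu',\pa_xu),\rho_s\ra+\la D(\pa_xu,\pa_xu'),\rho'_s\ra\,ds,\qquad D(p',p)=\phi(p')-\phi(p)-\pa_p\phi(p)\cdot(p'-p).
\]
A convex function with $K$-Lipschitz gradient satisfies $D(p',p)\ge\frac1{2K}|\pa_p\phi(p')-\pa_p\phi(p)|^2$. Since $\pa_p\phi=\pa_p\phi'$, this gives \eqref{LLineq}.
\end{proof}

\section{Heterogeneous Mean Field Games}\label{sect-HMFG}
\subsection{The HMFG System}

An \emph{interaction} is a pair of functions $\Phi(\th,x,p,\mu)$ and $G(\th,x,\mu)$, with $\mu\in\cM_0$. The following assumption is in force in the whole paper.

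\begin{assum}\label{lip}
For each $\mu$, the pair $(\Phi,G)(\mu)$ is a convex field of norm at most $L$. Moreover $\|(\Phi,G)(\mu)-(\Phi,G)(\nu)\|\le L\,d_1(\mu,\nu)$.
\end{assum}

The next assumption is used only for the master equation.

\begin{assum}\label{smooth}
$\Phi$ and $G$ have jointly Borel linear functional derivatives. For all $(\mu,\tth)$, the map $y\mapsto(\dm\Phi,\dm G)(\cdot,\mu,y,\tth)$ is $C^3$ from $\dbR^d$ to $\cX$. Its derivatives of orders $0$ to $3$ are bounded by $L$, and those of orders $0$ and $1$ are $L$-Lipschitz in $\mu$.
\end{assum}

A flow $m$ generates the field $\bF(m)=\big(\Phi(\th,x,p,m_s),G(\th,x,m_T)\big)$, and $\|\bF(m)-\bF(n)\|\le L\,\bd(m,n)$. The \emph{private data} of the players are an arbitrary convex field $\bH=(H,g_0)$. We write $\dbH=H+\Phi$.

\begin{defn}
An \emph{equilibrium} from $(t,\mu)$ is a fixed point in $\cM$ of the best response map $\Gamma(m)=R_{t,\mu}[\bH+\bF(m)]$. Equivalently, $m$ and $u=u[\bH+\bF(m)]$ solve on $[t,T]$ the system
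\[
\begin{cases}
\pa_su^\th+\frac12\Delta u^\th+\dbH(\th,s,x,\pa_xu^\th,m_s)=0,&u^\th(T,\cdot)=g_0(\th,\cdot)+G(\th,\cdot,m_T),\\[2pt]
\pa_sm^\th-\frac12\Delta m^\th+\mathrm{div}\big(m^\th\,\pa_p\dbH(\th,s,x,\pa_xu^\th,m_s)\big)=0,&m^\th_t=\mu^\th .
\end{cases}
\]
\end{defn}

\begin{rem}
This is the HMFG system of \cite{Qiao} with unit volatility. Suppose $\Phi=\sup_a\{b(\th,x,\mu,a)\cdot p+F(\th,x,\mu,a)\}$ and $H=\sup_{a'}\{a'\cdot p-c(\th,s,x,a')\}$. Then player $\th$ has drift $b+a'$ and maximizes a payoff with running reward $F-c$. Thus $H$ represents a control and a cost that do not involve the other players.
\end{rem}

\subsection{Hierarchical Monotonicity}

Write $\Phi[\mu,\nu]=\Phi(\cdot,\mu)-\Phi(\cdot,\nu)$, and likewise $G[\mu,\nu]$. Players maximize, so the Lasry-Lions inequality has the sign $\le0$.

\begin{defn}\label{HM}
The interaction is \emph{hierarchically monotone} if there are a \emph{rank} $r:I\to[0,1]$ and a \emph{weight} $w:I\to(0,\infty)$ such that the following hold for all $c\in[0,1]$ and $\mu,\nu\in\cM_0$.
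\begin{itemize}
\item[(H1)] If $\mu=\nu$ on $\{r\le c\}$, then for a.e.\ $\th\in\{r\le c\}$ the functions $\Phi[\mu,\nu](\th,\cdot,\cdot)$ and $G[\mu,\nu](\th,\cdot)$ are constant.
\item[(H2)] If $\mu=\nu$ outside $\{r=c\}$, then for a.e.\ $\th\in\{r=c\}$ the function $\Phi[\mu,\nu](\th,x,p)$ does not depend on $p$.
\item[(H3)] If $\mu=\nu$ outside a set $S\subset\{r=c\}$ on which $w$ is bounded, then
\[
\int_Sw(\th)\,\big\la\Phi[\mu,\nu](\th,\cdot,0),\mu^\th-\nu^\th\big\ra\,\l(d\th)\le0,
\]
and the same holds with $G[\mu,\nu](\th,\cdot)$ in place of $\Phi[\mu,\nu](\th,\cdot,0)$.
\end{itemize}
\end{defn}

Conditions (H2) and (H3) say nothing about ranks of measure zero. We can now state the main result.

\begin{thm}\label{main}
Let $d\ge2$, $T>0$ and $G=0$, and let Assumption \ref{lip} hold. The following are equivalent.
\begin{itemize}
\item[(i)] The interaction is hierarchically monotone.
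\item[(ii)] For all private data $\bH$ and all $(t,\mu)$, there is exactly one equilibrium.
\item[(iii)] For all private data of the form $(H,0)$, there is exactly one equilibrium from $(0,\delta_0)$.
\end{itemize}
Under Assumption \ref{smooth}, they are also equivalent to:
\begin{itemize}
\item[(iv)] For all private data $\bH$, the master equation \eqref{master} has a classical solution on $[0,T]$.
\end{itemize}
The implications (i)$\Rightarrow$(ii) and, under Assumption \ref{smooth}, (i)$\Rightarrow$(iv) remain true when $d=1$ or $G\ne0$.
\end{thm}
\begin{proof}
Theorem \ref{global} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is trivial. Theorems \ref{structure} and \ref{two} give (iii)$\Rightarrow$(i). Theorem \ref{masterthm} gives (i)$\Rightarrow$(iv), and Lemma \ref{verif} gives (iv)$\Rightarrow$(ii).
\end{proof}

\begin{eg}
Let $\l$ be Lebesgue measure, and let the data of type $\th$ depend on $\mu$ only through $(\mu^\tth)_{\tth\le\th}$. Then Definition \ref{HM} holds with $r(\th)=\th$. No sign, size or separability condition is needed.
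\end{eg}

\begin{eg}\label{graphon}
Let $G=0$ and $\Phi=-\varphi(x)\int_IW(\th,\tth)\la\varphi,\mu^\tth\ra\l(d\tth)$, where $\varphi\in C_b^\infty$ is not constant and $W$ is a bounded directed graphon. With $y(\th)=\la\varphi,\mu^\th-\nu^\th\ra$, condition (H3) reads $\int w\,y\,(Wy)\,d\l\ge0$.

(a) Let $\l$ be Lebesgue measure and $W(\th,\tth)=\th$. The unweighted inequality fails, but Definition \ref{HM} holds with one rank and the non-integrable weight $w=1/\th$.

(b) Take three types of equal mass on a directed cycle, with $(Wy)_i=y_i+\kappa y_{i+1}$. For $\kappa\ne0$, (H1) forces a single rank. Averaging a weight over rotations reduces (H3) to $w=1$. The resulting quadratic form has eigenvalues $1+\kappa$ and $1-\kappa/2$. So for $d\ge2$ the game is well-posed for all private data if and only if $-1\le\kappa\le2$. In contrast, the static uniqueness condition of Gale-Nikaido \cite{GN}, positivity of all principal minors, holds for every $\kappa>-1$.
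\end{eg}

\begin{eg}
Take finitely many types that interact through the drift, as in models of interbank lending: $G=0$ and $\Phi=p\cdot\int_IW(\th,\tth)\la\beta(\cdot-x),\mu^\tth\ra\l(d\tth)$, with $\beta\in C_b^\infty(\dbR^d;\dbR^d)$ not constant. Conditions (H1) and (H2) say that $W(\th,\tth)\neq0$ implies $r(\tth)<r(\th)$. So for $d\ge2$ the game is well-posed for all private data if and only if the directed graph $\{W\ne0\}$ has no cycles and no loops.
\end{eg}

\begin{rem}
Condition (i) does not involve $T$. This is consistent with the local result of \cite{Qiao}, whose horizon depends on the size of the private data. We do not know whether (iii) implies (i) when $d=1$, and we make no necessity claim for terminal interactions.
\end{rem}

\section{Global Well-posedness}\label{sect-global}

In this section the interaction is hierarchically monotone and $\|\bH\|\le K$. Constants depend only on $d,T,L,K$. In particular they do not depend on $r$, $w$, $\l$ or $(t,\mu)$. By \eqref{Rlip},
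\begin{equation}\label{Glip}
\bW(\Gamma(m)^\th,\Gamma(n)^\th)\le C_0\,\bd(m,n)\qquad\text{for all }\th .
\end{equation}
The first lemma says that a group of types cannot move far from an equilibrium while each of its members plays a nearly optimal response.

\begin{lem}\label{group}
Let $m^*$ be an equilibrium, let $\l(S)>0$, and let $n\in\cM$ equal $m^*$ outside $S$. Suppose that
\[
\bW(n^\th,m^{*\th})\ge\eta\quad\text{and}\quad\bW(\Gamma(n)^\th,n^\th)\le\e\qquad\text{for }\th\in S.
\]
Then $\eta\le C_1\e$.
\end{lem}
\begin{proof}
We may assume $\e>0$. For $S'\subset S$, let $n^{S'}$ equal $n$ on $S'$ and $m^*$ elsewhere. Put $S_c=S\cap\{r\le c\}$. The flows $n^{S_c}$ and $n$ agree on $\{r\le c\}$. Apply (H1) at $T$ and at rational times, and use continuity in time. For a.e.\ $\th\in S_c$, the two fields then differ by terms independent of $(x,p)$, and these do not affect the drift. Hence
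\begin{equation}\label{restrict}
\Gamma(n^{S_c})=\Gamma(n)\quad\text{a.e.\ on }S_c .
\end{equation}
Let $c^*=\inf\{c:\l(S_c)>0\}$.

\emph{Case 1: $\l(S_{c^*})=0$.} As $c\downarrow c^*$, the measure $\l(S_c)$ is positive and tends to $0$. By \eqref{restrict} and \eqref{Glip}, evaluated at a suitable $\th\in S_c$, we get $\eta\le\e+C_0\,\bd(n^{S_c},m^*)$. The last term tends to $0$, so $\eta\le\e$.

\emph{Case 2: $\l(S_{c^*})>0$.} Now $S_{c^*}\subset\{r=c^*\}$ up to a null set. Let $S'=S\cap\{r=c^*,\,w\le M\}$ and $n'=n^{S'}$, with $M$ so large that $\l(S')>0$ and $C_0\,\bd(n',n^{S_{c^*}})\le\e$. Let $\rho$ equal $\Gamma(n')$ on $S'$ and $m^*$ elsewhere. By \eqref{Glip} and \eqref{restrict},
\begin{equation}\label{close}
\bW(\rho^\th,n^\th)\le2\e\ \text{ a.e.\ on }S',\qquad\text{so}\qquad\bd(\rho,n')\le2\e .
\end{equation}
By (H2), Lemma \ref{LLlem} applies for a.e.\ $\th\in S'$ to the fields $\bH+\bF(n')$ and $\bH+\bF(m^*)$, whose responses are $\rho^\th$ and $m^{*\th}$. Let $\cE(\th)$ be as in that lemma. Replacing $\bF(n')$ by $\bF(\rho)$ changes the left side of \eqref{LLineq} by at most $2(T+1)L\e\,\cE(\th)$. Therefore
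\begin{align*}
Q(\th)&:=\int_t^T\la\Phi[\rho_s,m^*_s](\th,\cdot,0),\rho^\th_s-m^{*\th}_s\ra\,ds+\la G[\rho_T,m^*_T](\th,\cdot),\rho^\th_T-m^{*\th}_T\ra\\
&\ \ge\cE(\th)\Big(\frac{\cE(\th)}{2(K+L)}-2(T+1)L\e\Big).
\end{align*}
By (H3), $\int_{S'}wQ\,d\l\le0$. So $Q\le0$ on a subset of $S'$ of positive measure, and $\cE\le C\e$ there. For such $\th$, \eqref{close} and Lemma \ref{LLlem} give $\eta\le2\e+\bW(\rho^\th,m^{*\th})\le C_1\e$.
\end{proof}

\begin{thm}\label{error}
If $m^*$ is an equilibrium, then
\begin{equation}\label{errorbound}
\bd(m,m^*)\le C\,\bd(m,\Gamma(m))\qquad\text{for all }m\in\cM .
\end{equation}
\end{thm}
\begin{proof}
Let $\e=\bd(m,\Gamma(m))$ and $a(\th)=\bW(\Gamma(m)^\th,m^{*\th})$. By \eqref{Glip}, $a\in L^\infty(\l)$. For $0<\eta<\|a\|_\infty$, let $n$ equal $\Gamma(m)$ on $S=\{a>\eta\}$ and $m^*$ elsewhere. Then $\bd(n,m)\le\e+\int_{\{a\le\eta\}}a\,d\l$, and $\bW(\Gamma(n)^\th,n^\th)\le C_0\,\bd(n,m)$ on $S$. With $C_2=C_0C_1$, Lemma \ref{group} gives
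\[
\eta\le C_2\Big(\e+\int_{\{a\le\eta\}}a\,d\l\Big).
\]
Let $a^*:(0,1)\to[0,\infty)$ be the nondecreasing rearrangement of $a$. Letting $\eta\uparrow a^*(z)$, we obtain
\[
a^*(z)\le C_2\Big(\e+\int_{\{a<a^*(z)\}}a\,d\l\Big)\le C_2\Big(\e+\int_0^za^*(z')\,dz'\Big).
\]
By Gronwall's lemma, $\|a\|_\infty\le C_2e^{C_2}\e$. Finally, $\bd(m,m^*)\le\e+\|a\|_\infty$.
\end{proof}

\begin{thm}\label{global}
Let $d\ge1$, and let the interaction satisfy Assumption \ref{lip} and be hierarchically monotone. For all private data with $\|\bH\|\le K$ and all $(t,\mu)$, there is a unique equilibrium $m^{t,\mu}$. With $C=C(d,T,L,K)$,
\begin{equation}\label{stab}
\bd(m^{t,\mu},m^{t',\nu})\le C\big(|t-t'|^{1/2}+d_1(\mu,\nu)\big).
\end{equation}
\end{thm}
\begin{proof}
Uniqueness follows from \eqref{errorbound}. For existence, let $\sigma\in[0,1]$ and let $f$ be a convex field with $\|f\|\le L$. Consider the game with private data $\bH+(1-\sigma)f$ and interaction $\sigma(\Phi,G)$. This interaction is hierarchically monotone, so \eqref{errorbound} holds with a constant independent of $\sigma$ and $f$. Call $\sigma$ \emph{solvable} if this game has an equilibrium $m_\sigma(f)$ for every such $f$. Clearly $0$ is solvable.

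Let $\sigma<1$ be solvable. By \eqref{errorbound} and \eqref{Rlip}, $\bd(m_\sigma(f),m_\sigma(f'))\le C(1-\sigma)\|f-f'\|$. So for $0<\delta\le1-\sigma$ the map
\[
m\longmapsto m_\sigma\Big(\frac{\delta\,\bF(m)+(1-\sigma-\delta)f}{1-\sigma}\Big)
\]
is $CL\delta$-Lipschitz on $\cM$. Its fixed points are the equilibria for $(\sigma+\delta,f)$. Hence $\sigma+\delta$ is solvable whenever $CL\delta<1$, and we reach $\sigma=1$ in finitely many steps.

For \eqref{stab}, apply \eqref{errorbound} in the game from $(t,\mu)$ to $m=m^{t',\nu}$, and use \eqref{Rlip}.
\end{proof}

\section{Necessity of Hierarchical Monotonicity}\label{sect-nec}

In this section $G=0$. We write $z=(x,p)\in\dbR^{2d}$. A \emph{test ensemble} is a map $\xi:I\to\cP(\dbR^{2d})$ whose values are all supported in one compact set. Its $x$-marginal is denoted $\bar\xi\in\cM_0$. We call $\mu\in\cM_0$ \emph{bounded} if its values are all supported in one compact set, and we then identify it with the test ensemble $\mu\otimes\delta_0$. For test ensembles define the bounded function
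\[
q(\xi,\xi')(\th)=\big\la\Phi[\bar\xi,\bar\xi'](\th,\cdot),\ \xi^\th-\xi'^\th\big\ra .
\]

\begin{defn}
A set $S\subset I$ with $\l(S)>0$ is \emph{self-fulfilling} if there are finitely many numbers $c_k>0$ and test ensembles $\xi_k^\pm$, with $\xi^+_k=\xi^-_k$ outside $S$, such that
\[
\operatorname*{ess\,inf}_{S}\ \sum_kc_k\,q(\xi_k^+,\xi_k^-)>0 .
\]
\end{defn}

One may think of two plans, which spend time $c_k$ in $\xi^+_k$ and in $\xi^-_k$ respectively. When the whole group $S$ switches from the second plan to the first, the first becomes more attractive to every member.

\subsection{Construction of the Rank and the Weight}

We use the Yosida-Hewitt decomposition \cite{YH} in the following form. A positive linear functional on $L^\infty(S,\l)$ is uniquely a sum $w\l+\pi^s$, where $0\le w\in L^1(S,\l)$ and $\pi^s$ is positive and singular. Singular means that there are sets $Z$ of arbitrarily small measure with $\pi^s(S\setminus Z)=0$. Here and below $\pi(E)$ stands for $\pi(\1_E)$.

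\begin{thm}\label{structure}
Let $d\ge1$. If there is no self-fulfilling set, the interaction is hierarchically monotone.
\end{thm}
\begin{proof}
\emph{Step 1: the rank.} Call $D\subset I$ \emph{autonomous} if $\mu=\nu$ on $D$ implies that $\Phi[\mu,\nu](\th,\cdot)$ is constant for a.e.\ $\th\in D$. The sets $\emptyset$ and $I$ are autonomous, and so is the union of two autonomous sets. So is their intersection. Indeed, if $\mu=\nu$ on $D\cap D'$, the ensemble equal to $\mu$ on $D$ and to $\nu$ elsewhere agrees with $\mu$ on $D$ and with $\nu$ on $D'$.

Autonomy also passes to limits in measure. Suppose $D_n\to D$ and $\mu=\nu$ on $D$. Let $\nu_n$ equal $\mu$ on $D_n$ and $\nu$ elsewhere. Then $\nu_n\to\nu$, the function $\Phi[\mu,\nu_n](\th,\cdot)$ is constant for a.e.\ $\th\in D_n$, and a.e.\ $\th\in D$ lies in infinitely many $D_n$.

Choose a sequence $(D_n)_{n\ge1}$ dense, for convergence in measure, among the autonomous sets. Put
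\[
r=\sum_{n\ge1}3^{-n}\1_{I\setminus D_n}.
\]
A sublevel set of a partial sum of this series is a finite union of finite intersections of the $D_n$. Passing to limits, $\{r\le c\}$ and $\{r<c\}$ are autonomous. This proves (H1). Each level set $\{r=c\}$ is contained in or disjoint from each $D_n$. By density, every autonomous set meets it in a null or a conull subset.

At most countably many level sets have positive measure. Fix one, $\Lambda=\{r=c\}$. It remains to construct $w$ on $\Lambda$ and to prove (H2) and (H3) there. On all remaining types we put $w=1$.

\emph{Step 2: influence inside $\Lambda$.} Choose a sequence $(\mu_k,\nu_k,z_k,z_k')$ dense in $\cM_0^2\times(\dbR^{2d})^2$, with $\mu_k,\nu_k$ bounded. For $E\subset\Lambda$, let $\nu_k^E$ equal $\nu_k$ on $E$ and $\mu_k$ elsewhere. Define
\[
\iota_k^E(\th)=\Phi[\mu_k,\nu_k^E](\th,z_k)-\Phi[\mu_k,\nu_k^E](\th,z_k'),\qquad
N_n(E)=\Big\{\th\in\Lambda:\max_{k\le n}\iota_k^E(\th)\ge\frac1n\Big\},
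\]
and $N(E)=\bigcup_nN_n(E)$. By Assumption \ref{lip},
\begin{equation}\label{iota}
\sup_\th|\iota_k^E-\iota_k^{E'}|\le C_k\,\l(E\triangle E').
\end{equation}
By density, a type $\th\in\Lambda$ lies outside $N(E)$ exactly when $\Phi[\mu,\nu](\th,\cdot)$ is constant for all $\mu,\nu$ that agree outside $E$. So if $N(E)\subset E$ a.e., the set $\{r<c\}\cup(\Lambda\setminus E)$ is autonomous: change $\nu$ into $\mu$ first on $\{r>c\}$ and then on $E$. By Step 1,
\begin{equation}\label{irr}
N(E)\subset E\ \text{ a.e.}\quad\Longrightarrow\quad\l(E)=0\ \text{ or }\ \l(E)=\l(\Lambda).
\end{equation}

If $\l(N(\Lambda))=0$, then (H2) and (H3) hold with $w=1$. Otherwise choose $k$ and $n_0\ge k$ such that $S_1=\{\th\in\Lambda:\iota_k^\Lambda\ge2/n_0\}$ has positive measure. By \eqref{iota}, there is $\delta>0$ such that
\begin{equation}\label{small}
S_1\subset N_{n_0}(E)\qquad\text{whenever }E\subset\Lambda\text{ and }\l(\Lambda\setminus E)\le2\delta .
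\end{equation}
Define $S_{n+1}=S_n\cup N_n(S_n)$ and $S_\infty=\bigcup_nS_n$. By \eqref{iota}, $N(S_\infty)\subset S_\infty$. So $S_\infty=\Lambda$ a.e., by \eqref{irr}.

\emph{Step 3: a Harnack inequality.} For $S\subset\Lambda$, call a positive linear functional $\pi$ on $L^\infty(S,\l)$ \emph{monotone} if $\pi(q(\xi,\xi'))\le0$ for all test ensembles that agree outside $S$. We claim that then
\begin{equation}\label{harnack}
\pi\big(S\cap N_n(E)\big)\le A_n\,\pi(E)\qquad\text{for all }E\subset S,
\end{equation}
where $A_n$ does not depend on $S$, $E$ or $\pi$. Fix $k\le n$ and let $E'=\{\th\in S\setminus E:\iota_k^E\ge1/n\}$. Take $(\xi,\xi')=(\mu_k,\nu_k^E)$ outside $E'$, and
\[
\xi=(1-\e)\mu_k+\e\delta_{z_k},\qquad\xi'=(1-\e)\mu_k+\e\delta_{z_k'}\qquad\text{on }E' .
\]
The marginals $\bar\xi,\bar\xi'$ are within $C_k\e$ of $\mu_k,\nu_k^E$. After enlarging $C_k\ge1$, we get $q(\xi,\xi')\ge\e(1/n-C_k\e)$ on $E'$, and $q(\xi,\xi')\ge-C_k$ on $E$. Elsewhere $q(\xi,\xi')=0$. The choice $\e=1/(2nC_k)$ gives $\pi(E')\le4n^2C_k^2\,\pi(E)$. Summing over $k\le n$ and adding $\pi(E)$ proves \eqref{harnack}.

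\emph{Step 4: the weight.} Consider the convex cone in $L^\infty(S_j,\l)$ generated by the functions $q(\xi,\xi')$ with $\xi=\xi'$ outside $S_j$. Since $S_j$ is not self-fulfilling, this cone does not meet the open convex cone of functions with positive essential infimum. The Hahn-Banach theorem gives a nonzero monotone functional $\pi_j$ on $L^\infty(S_j,\l)$. By \eqref{harnack}, $\pi_j(S_{n+1})\le(1+A_n)\pi_j(S_n)$ for $n<j$. So we may normalize $\pi_j(S_1)=1$, and then $\sup_{j\ge n}\pi_j(S_n)<\infty$ for each $n$. Let $\pi$ be the limit of $\pi_j$ along a free ultrafilter. It is defined and monotone on each $L^\infty(S_n,\l)$, and $\pi(S_1)=1$.

Write $\pi=w\l+\pi^s$ on $S_n$. By uniqueness of the decomposition, the densities for different $n$ are restrictions of one function $w$. We claim that
\begin{equation}\label{wmono}
\int_{S_n}w\,q(\xi,\xi')\,d\l\le0\qquad\text{whenever }\xi=\xi'\text{ outside }S_n .
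\end{equation}
Take $Z\subset S_n$ with $\pi^s(S_n\setminus Z)=0$, and replace $\xi'$ by $\xi$ on $Z$. The new function $q$ vanishes on $Z$, so $\int wq\,d\l=\pi(q)\le0$. Outside $Z$ it differs from the old one by $O(\l(Z))$, uniformly. Letting $\l(Z)\to0$ gives \eqref{wmono}.

Next take $n$ with $\l(\Lambda\setminus S_n)\le\delta$, and $Z$ as above with $\l(Z)\le\delta$. By \eqref{small} and \eqref{harnack},
\[
1=\pi(S_1)\le A_{n_0}\,\pi(S_n\setminus Z)\le A_{n_0}\int_{S_n}w\,d\l .
\]
So $E=\{\th\in S_\infty:w=0\}$ is not conull in $\Lambda$. By \eqref{wmono}, the functional $w\l$ is monotone on $S_n$. Then \eqref{harnack} shows that $w=0$ a.e.\ on $S_n\cap N(E\cap S_n)$. By \eqref{iota}, every point of $S_\infty\cap N(E)$ lies in this set for large $n$. Hence $N(E)\subset E$ a.e., and \eqref{irr} gives $\l(E)=0$. Thus $w>0$ a.e.\ on $\Lambda$.

\emph{Step 5: (H2) and (H3).} First let $\mu,\nu$ be bounded and equal outside $S_n$. The inequality in (H3) is then a case of \eqref{wmono}. For (H2), fix $x$, $p$ and $\e\in(0,1)$. For $\sigma\in[0,1]$ put
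\[
\nu_\sigma=(1-\sigma)\nu+\sigma\mu,\qquad\mu_\sigma=(1-\e)\nu_\sigma+\e\delta_x,\qquad
\kappa(\th)=\Phi[\mu_1,\mu_0](\th,x,p)-\Phi[\mu_1,\mu_0](\th,x,0).
\]
Let $(p^+,p^-)$ equal $(p,0)$ on $S_n\cap\{\kappa\ge0\}$, $(0,p)$ on $S_n\cap\{\kappa<0\}$, and $(0,0)$ outside $S_n$. The test ensembles $\xi^\pm_\sigma=(1-\e)\nu_\sigma\otimes\delta_0+\e\delta_{(x,p^\pm)}$ both have marginal $\mu_\sigma$. Hence, uniformly in $\th$,
\[
q(\xi^+_{\sigma'},\xi^-_\sigma)=\e\Big(\Phi[\mu_{\sigma'},\mu_\sigma](\th,x,p^+)-\Phi[\mu_{\sigma'},\mu_\sigma](\th,x,p^-)\Big)+O(|\sigma'-\sigma|^2).
\]
Sum over consecutive points of a uniform partition of $[0,1]$ into $M$ intervals. On $S_n$ the sum telescopes to $\e|\kappa|+O(1/M)$. By \eqref{wmono} and $w>0$, we get $\kappa=0$ a.e.\ on $S_n$. Let $\e\to0$ along a sequence and let $(x,p)$ run over the rational points. This shows that $\Phi[\mu,\nu]$ does not depend on $p$ for a.e.\ $\th\in S_n$.

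For general $\mu,\nu$ that agree outside $\Lambda$, replace $\nu$ by $\mu$ outside $S_n$, and push both forward by the projection onto $\{|x|\le n\}$. The new ensembles converge to $\mu,\nu$ in $d_1$, and in $W_1$ for a.e.\ $\th$. So (H2) passes to the limit. So does (H3), by dominated convergence, since $w$ is bounded on $S$.
\end{proof}

\subsection{Steering}

We now realize two plans by a single drift, so that a player selects a plan by choosing a half-space. This is the only place where $d\ge2$ is used. Let $\bfe$ be the first basis vector and $K_n^\pm=\{x:|x|\le n,\ \pm x_1\ge1/n\}$.

\begin{lem}\label{steer}
Let $d\ge2$ and $R_0\ge2$. There is $C_*\ge R_0$, depending only on $d,T,L,R_0$, with the following property. Let $0<\tau<T$, $n\ge1$, and $\xi^\pm_s=\frac1M\sum_{j=1}^M\delta_{(x_j^\pm(s),p_j^\pm(s))}$, where $x_j^\pm,p_j^\pm$ are step functions of norm less than $R_0$. Then there are smooth functions $b$ and $\psi$, compactly supported in $(\tau,T)\times\dbR^d$, with $|\pa_x\psi|\le C_*$ and
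\begin{equation}\label{steerineq}
\int_\tau^TW_1\Big(\cL\big(X_s,\pa_x\psi(s,X_s)\big),\xi_s^\pm\Big)ds\ \le\ \epsilon_n^\pm(x):=
\begin{cases}1/n,&x\in K_n^\pm,\\C_*(1+|x|),&x\notin K_n^\pm,\end{cases}
\end{equation}
for every diffusion $X$ that starts from $(\tau,x)$ and has drift $b+\beta$ with $|\beta|\le L$.
\end{lem}
\begin{proof}
We first describe a guiding drift on an interval $[t_0,t_1]$. Let $E_j$ be finitely many disjoint compact convex sets. Let $\gamma_j$ be smooth curves in $\{|x|<R_0\}$ that are pairwise distinct at each time, with $\gamma_j$ equal to a fixed point of $E_j$ on an initial interval $[t_0,t_0']$. The compact sets $([t_0,t_0']\times E_j)\cup\operatorname{graph}\gamma_j$ are disjoint. Choose smooth cutoffs $0\le\zeta_j\le1$ with disjoint compact supports, equal to $1$ near these sets, and put
\[
b=\sum_j\zeta_j(s,x)\big(\dot\gamma_j(s)-\kappa(x-\gamma_j(s))\big).
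\]
If $X_{t_0}=x\in E_j$, then as long as $\zeta_j(s,X_s)=1$,
\[
X_s=\gamma_j(s)+e^{-\kappa(s-t_0)}(x-\gamma_j(t_0))+\int_{t_0}^se^{-\kappa(s-s')}(\beta\,ds'+dB_{s'}).
\]
As $\kappa\to\infty$, the supremum of the last term tends to $0$ in probability. So the formula holds on all of $[t_0,t_1]$ with probability tending to one. Consequently $X_s\to\gamma_j(s)$ in probability for each $s>t_0$, uniformly in $x\in E_j$ and $\beta$.

For large $\kappa$ we have $x\cdot b\le0$ when $|x|\ge R_0+1$. For any drift $b$ with this property,
\begin{equation}\label{moment}
\dbE|X_s|^2\le C(d,T,L,R_0)(1+|x|^2).
\end{equation}
To see this, apply It\^o's formula to a smooth nondecreasing function of $|x|$ that vanishes for $|x|\le R_0+1$ and equals $|x|^2$ for large $|x|$.

Now fix small $\e$ and $h$, and define $b$ in three phases. On $[\tau,\tau+h]$, guide $K_n^\pm$ along the constant curves $\pm\bfe$. On $[\tau+h,\tau+2h]$, put $b=0$. By \eqref{pinsker}, for $x\in K_n^\pm$ the law of $X_{\tau+2h}$ is within $L\sqrt h+o(1)$ of the Gaussian $N(\pm\bfe,h\,\mathrm{Id})$ in total variation, as $\kappa\to\infty$. For small $h$, the ball of radius $1/2$ about $\pm\bfe$ contains $M$ disjoint compact convex sets $E_j^\pm$, each of Gaussian mass at least $(1-\e)/M$.

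On $[\tau+2h,T]$, guide the $2M$ sets $E_j^\pm$ along curves $\gamma_j^\pm$ with $|\gamma_j^\pm-x_j^\pm|\le\e$ outside a set of times of measure $\e$. Such curves exist because, for $d\ge2$, the $2M$-tuples of distinct points of a ball form a connected dense open set. Choose smooth functions $\hat p_j^\pm$, bounded by $R_0$, compactly supported in $(\tau+2h,T)$, and equal to $p_j^\pm$ outside a set of times of measure $\e$. With a fixed cutoff $\zeta$ equal to $1$ near the origin, put
\[
\psi(s,x)=\sum_{j,\pm}\hat p_j^\pm(s)\cdot(x-\gamma_j^\pm(s))\ \zeta\Big(\frac{x-\gamma_j^\pm(s)}{\varrho}\Big),
\]
where $\varrho$ is so small that the terms have disjoint supports. Then $|\pa_x\psi|\le C(d)R_0$, and $\pa_x\psi=\hat p_j^\pm$ near $\gamma_j^\pm$.

The bound $C_*(1+|x|)$ in \eqref{steerineq} follows from \eqref{moment}. For $x\in K_n^\pm$, \eqref{moment} also shows that events of small probability and sets of times of small measure contribute little. So the integral in \eqref{steerineq} is at most $1/(2n)$ if we take $\e$ small, then $h$ small, and then $\kappa$ large. Finally, multiply $b$ by a smooth cutoff in time that vanishes near $\tau$, $\tau+h$, $\tau+2h$ and $T$. This preserves \eqref{moment}, and by \eqref{pinsker} it changes the laws as little as we wish.
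\end{proof}

\subsection{Two Equilibria}

\begin{thm}\label{two}
Let $d\ge2$ and suppose that there is a self-fulfilling set. For every $T>0$ there are private data $(H,0)$ for which the game from $(0,\delta_0)$ has either no equilibrium or at least two. If $\Phi$ is affine in $p$, or if $\l$ has finite support, one can arrange that there are at least two.
\end{thm}
\begin{proof}
Let $S$ be self-fulfilling. Normalize $\sum_kc_k=T$, and let $\xi^\pm_s$ equal $\xi^\pm_k$ on the $k$-th of consecutive intervals of lengths $c_k$. After discarding a null set, there is $\eta>0$ with
\begin{equation}\label{gain}
\int_0^Tq(\xi_s^+,\xi_s^-)(\th)\,ds\ge\eta\quad\text{for all }\th\in S,\qquad\xi^{+,\th}=\xi^{-,\th}\quad\text{for all }\th\notin S .
\end{equation}
The probability measures on a compact set form a $W_1$-compact space, and $q$ is continuous under perturbations that are uniformly small in $W_1$. Apply one sufficiently fine quantization map to all the values of $\xi_k^\pm$, and decrease $\eta$. We may then assume that there are finitely many values, each a uniform measure on $M$ points with $|x|,|p|<R_0$.

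The construction has three parameters, chosen in this order: $J\ge1$ large, $\tau$ small, and $n$ large. Constants $C$ depend on none of them, and constants $C_J,c_J>0$ may depend on $J$. The symbol $o(1)$ refers to $n\to\infty$ with $J,\tau$ fixed. All bounds are uniform in $\th$. We always assume $\tau<\min(1,T)$ and $L\sqrt\tau\le1/4$.

Apply Lemma \ref{steer} to the finitely many pairs $(\xi^{+,\th},\xi^{-,\th})$. This gives $b(\th,s,x)$ and $\psi(\th,s,x)$. Fix a smooth $\varphi\ge0$ supported in $(0,\frac12)$ with $\int\varphi=1$. Fix a smooth $0\le\zeta\le1$ that equals $1$ for $|y|\le2$ and $0$ for $|y|\ge3$. Put
\[
\chi_0(s,y)=J\varphi(s)\zeta(y/J),\qquad\chi(\th,s,x)=\1_S(\th)\,\tau^{-1/2}\chi_0(s/\tau,x/\sqrt\tau).
\]
Note that $b$ and $\psi$ vanish for $s\le\tau$, while $\chi$ vanishes for $s\ge\tau/2$.

\emph{Step 1: a push selects the plan.} Let $m^\pm$ be any flow of diffusions started at $0$ with drifts $b\pm\chi\bfe+\beta$, where $|\beta|\le L$. Put $\delta_J=\dbP(\sup_{[0,1]}|B|\ge J/2)$. We claim that
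\begin{equation}\label{follow}
\int_0^Td_1(m_s^\pm,\bar\xi_s^\pm)\,ds\le C(\delta_J+J\sqrt\tau)+o(1).
\end{equation}
On $[0,\tau]$ we have $|X_s|\le J\sqrt\tau+L\tau+|B_s|$, so $\dbE|X_s|\le CJ\sqrt\tau$. Let $\th\in S$. On the event $\sup_{[0,\tau]}|B|<J\sqrt\tau/2$, the path stays where $\zeta=1$. On this event $\pm X_\tau\cdot\bfe\ge J\sqrt\tau/4$, and so $X_\tau\in K_n^\pm$ for large $n$. For $\th\notin S$ the two plans coincide, and $\dbP(X_\tau\notin K_n^+\cup K_n^-)\le L\sqrt\tau+o(1)$ by \eqref{pinsker}. In both cases, \eqref{follow} follows from \eqref{steerineq}, the Markov property and the convexity of $W_1$.

\emph{Step 2: the first equilibrium.} Let $m^-$ solve the McKean-Vlasov equation from $\delta_0$ with drift $b-\chi\bfe+\pa_p\Phi(\th,x,\pa_x\psi,m_s^-)$. Fix a smooth convex function $h$ with $h(z)=-z$ for $z\le0$ and $h(z)=z-1$ for $z\ge1$. Define
\begin{gather*}
U=-\pa_s\psi-\tfrac12\Delta\psi-b\cdot\pa_x\psi-\Phi(\th,x,\pa_x\psi,m_s^-),\\
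H=b\cdot p+U+\chi\,h(p_1),\qquad H^+=b\cdot p+U+\chi\,(p_1-1).
\end{gather*}
Both $(H,0)$ and $(H^+,0)$ are convex fields. On the support of $\chi$ we have $\pa_x\psi=0$, and $h(0)=0$, $h'(0)=-1$. Hence $\psi=u[(H,0)+\bF(m^-)]$, and $m^-$ is an equilibrium for $H$.

If the game with $H^+$ has no equilibrium, the first assertion is proved. This cannot happen when $\Phi$ is affine in $p$, since the drift then does not involve $u$ and the equilibrium condition is a McKean-Vlasov equation. Nor can it happen when $\l$ has finite support. In that case $\Gamma$ maps into a compact convex set of flows, given by bounds on second moments and on H\"older constants in time, and Schauder's theorem applies. So let $m^+$ be an equilibrium for $H^+$, with value function $u^+$. We show that it is also an equilibrium for $H$, and that $m^+\ne m^-$.

\emph{Step 3: the gain at time $\tau$.} Fix $\th\in S$ and let $v=u^+-\psi$. For some $\beta$ with $|\beta|\le L$,
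\begin{equation}\label{veq}
\pa_sv+\tfrac12\Delta v+(b+\chi\bfe+\beta)\cdot\pa_xv+\Phi[m_s^+,m_s^-](\th,x,\pa_x\psi)-\chi=0,\qquad v(T)=0 .
\end{equation}
On $\dbR^d\times\{|p|\le C_*\}$, the function $\Phi[m_s^+,m_s^-](\th,\cdot)$ is bounded and Lipschitz, with constant $C$. Put
\[
c^\pm=\int_\tau^T\la\Phi[m_s^+,m_s^-](\th,\cdot),\xi_s^{\pm,\th}\ra\,ds .
\]
The Feynman-Kac formula and \eqref{steerineq} give
\begin{equation}\label{vtau}
|v(\tau,x)|+|c^\pm|\le C,\qquad|v(\tau,x)-c^\pm|\le C\epsilon_n^\pm(x).
\end{equation}
Step 1 applies to both $m^+$ and $m^-$. By \eqref{gain} and \eqref{follow}, $c^+-c^-\ge\eta-C(\delta_J+J\sqrt\tau)-o(1)$. Fix $J$ with $C\delta_J\le\eta/4$. For small $\tau$ and large $n$,
\begin{equation}\label{cgap}
c^+-c^-\ge\eta/2 .
\end{equation}
In particular $m^+\ne m^-$.

\emph{Step 4: the push is optimal.} Let $\tilde v(s,y)=v(\tau s,\sqrt\tau y)$ for $s\in[0,1]$. By \eqref{veq},
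\[
\pa_s\tilde v+\tfrac12\Delta\tilde v+\chi_0\,\pa_{y_1}\tilde v+\sqrt\tau\,\tilde\beta\cdot\pa_y\tilde v+\ell=0,\qquad|\tilde\beta|\le L,\quad|\ell|\le C_J\sqrt\tau .
\]
Let $\hat v$ solve this equation without its last two terms, with $\hat v(1)=\tilde v(1)$. By \eqref{linB}, $\sqrt{1-s}\,|\pa_y\tilde v|\le C_J$. A second use of \eqref{linB}, now for $\tilde v-\hat v$, gives
\begin{equation}\label{perturb}
|\pa_y(\tilde v-\hat v)|\le C_J\sqrt\tau\qquad\text{for }s\le\tfrac12 .
\end{equation}
Let $z=\pa_{y_1}\hat v$. On $[\frac12,1]$ the function $\hat v$ solves the backward heat equation. So by \eqref{vtau}, the difference $z(\frac12,y)-(c^+-c^-)\pi^{-1/2}e^{-y_1^2}$ is bounded by $C$ and is $o(1)$ locally uniformly in $y$. Differentiating the equation of $\hat v$ gives
\[
\pa_sz+\tfrac12\Delta z+\chi_0\,\pa_{y_1}z+(\pa_{y_1}\chi_0)\,z=0 .
\]
Thus, for $s\le\frac12$, we have $z(s,y)=\dbE\big[\exp\big(\int_s^{1/2}\pa_{y_1}\chi_0(s',Y_{s'})ds'\big)z(\frac12,Y_{1/2})\big]$, where $Y$ starts from $(s,y)$ with drift $\chi_0\bfe$. The exponential is bounded above and below by positive constants, and $|Y_{1/2}-y|\le J+|B_{1/2}-B_s|$. With \eqref{cgap}, this yields $z\ge c_J\eta-o(1)$ for $s\le\frac12$ and $|y|\le3J$. By \eqref{perturb}, on the support of $\chi$,
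\[
\pa_{x_1}u^+=\pa_{x_1}v\ge\tau^{-1/2}\big(c_J\eta-C_J\sqrt\tau-o(1)\big)\ge1
\]
for small $\tau$ and large $n$. Hence $H=H^+$ and $\pa_pH=\pa_pH^+$ at $p=\pa_xu^+$, for all $(\th,s,x)$. So $m^+$ is a second equilibrium for $H$.
\end{proof}

\section{Master Equation}\label{sect-master}

We return to general $d\ge1$ and $G$. The master equation of \cite{Qiao}, for $V(\th,t,x,\mu)$, reads in our setting
\begin{equation}\label{master}
\begin{aligned}
&\pa_tV+\tfrac12\Delta_xV+\dbH(\th,t,x,\pa_xV,\mu)+\int_I\Big\la\Big(\tfrac12\Delta_y+\alpha_V(\tth,t,\cdot,\mu)\cdot\pa_y\Big)\dm V(\th,t,x,\mu,\cdot,\tth),\mu^\tth\Big\ra\l(d\tth)=0,\\
&V(\th,T,x,\mu)=g_0(\th,x)+G(\th,x,\mu),
\end{aligned}
\end{equation}
where $\alpha_V(\th,t,x,\mu)=\pa_p\dbH(\th,t,x,\pa_xV(\th,t,x,\mu),\mu)$.

\begin{defn}
A solution $V$ of \eqref{master} is \emph{classical} if
\begin{itemize}
\item[(i)] $V$, $\pa_tV$, $\pa_xV$, $\pa_{xx}V$, $\dm V$, $\pa_y\dm V$ and $\pa_{yy}\dm V$ exist, are bounded and Borel, and are continuous in $(t,x,\mu,y)$;
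\item[(ii)] $\pa_xV$ is uniformly Lipschitz in $\mu$.
\end{itemize}
\end{defn}

Let $m$ be a flow of diffusions whose drifts $\alpha$ are uniformly bounded and continuous in $(s,x)$. Suppose $\dm V$ has the properties in (i). By \eqref{lfd}, It\^o's formula and dominated convergence,
\begin{equation}\label{chain}
\lim_{h\to0}\frac{V(\th,s+h,x,m_{s+h})-V(\th,s+h,x,m_s)}h
=\int_I\Big\la\big(\tfrac12\Delta_y+\alpha\cdot\pa_y\big)\dm V(\th,s,x,m_s,\cdot,\tth),m_s^\tth\Big\ra\l(d\tth).
\end{equation}
This is the differential form of the It\^o formula in \cite{Qiao}. The next lemma is a version of the decoupling theorem there, and needs no monotonicity.

\begin{lem}\label{verif}
If $V$ is a classical solution, then from each $(t,\mu)$ there is exactly one equilibrium. Its value function satisfies $u(\th,t,x)=V(\th,t,x,\mu)$.
\end{lem}
\begin{proof}
Let $m$ be a flow as in \eqref{chain}, started from $(t,\mu)$, and put $\tilde u(\th,s,x)=V(\th,s,x,m_s)$. By \eqref{master} and \eqref{chain}, $\tilde u$ solves \eqref{hjb} on $[t,T]$ for the field $\bH+\bF(m)$, up to a source bounded by $C\sup_\th|\alpha(\th,s)-\alpha_V(\th,s,\cdot,m_s)|_0$. The drift $\alpha_V$ is bounded and Lipschitz in $(x,\mu)$. For the solution $m$ of its McKean-Vlasov equation the source vanishes, so $m$ is an equilibrium.

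Conversely, let $m$ be an equilibrium with value function $u$, and let $z(s)=\sup_\th|(u-\tilde u)(\th,s)|_1$. The source is at most $Cz(s)$. By \eqref{linA}, $z(s)\le C\int_s^T(s'-s)^{-1/2}z(s')ds'$, so $z=0$. Hence $m$ solves the same McKean-Vlasov equation.
\end{proof}

\begin{thm}\label{masterthm}
Let $d\ge1$, and let the interaction satisfy Assumptions \ref{lip} and \ref{smooth} and be hierarchically monotone. For every $T>0$ and all private data $\bH$, the master equation \eqref{master} has a unique classical solution. The bounds on it and on its derivatives depend only on $d$, $T$, $L$ and $\|\bH\|$.
\end{thm}
\begin{proof}
Uniqueness follows from Lemma \ref{verif}. Write $\omega=(t,\mu)$ and $|\omega-\omega'|=|t-t'|^{1/2}+d_1(\mu,\mu')$. The equilibrium field $f^\omega=\bH+\bF(m^\omega)$ is a fixed point of
\[
\Psi_\omega(f)=\bH+\bF(R_\omega[f]).
\]
By \eqref{Rlip}, $\Psi$ is Lipschitz in $(\omega,f)$ for $f$ in bounded sets. By \eqref{stab}, $\|f^\omega-f^{\omega'}\|\le C|\omega-\omega'|$. Define
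\[
V(\th,t,x,\mu)=u[f^\omega](\th,t,x).
\]
By Lemma \ref{response}, $V$ and $\pa_xV$ are Lipschitz in $\mu$. Also $V(\th,t,\cdot,\mu)$ is bounded in $|\cdot|_{5/2}$ and is continuous in $(t,\mu)$ for $|\cdot|_0$. By interpolation, $\pa_xV$ and $\pa_{xx}V$ are continuous.

\emph{Step 1: differentiability in the field.} Let $f=(\phi,g)$ lie in a bounded subset of $\cX$, with $u=u[f]$ and $\alpha=\alpha[f]$. For $k=(\phi_1,g_1)\in\cX$, let $\dot u=U_fk$ solve
\[
\pa_s\dot u+\tfrac12\Delta\dot u+\alpha\cdot\pa_x\dot u+\phi_1(\cdot,\pa_xu)=0,\qquad\dot u(T)=g_1,
\]
and put $\dot\alpha=\pa_p^2\phi(\cdot,\pa_xu)\pa_x\dot u+\pa_p\phi_1(\cdot,\pa_xu)$. By Lemma \ref{response} and linearity, $\dot u$ is bounded and Lipschitz in $(s,x)$, with constant $C\|k\|$. For $\|k\|\le1$, Taylor's formula, \eqref{ulip} and \eqref{linA} give
\begin{equation}\label{udiff}
|u[f+k]-u-\dot u|_1+|\alpha[f+k]-\alpha-\dot\alpha|_0\le C\|k\|^2 .
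\end{equation}
Let $\mathsf P^\tth_{s',s}$ be the transition operators of the drift $\alpha(\tth,\cdot)$. Lemma \ref{response} gives $|\mathsf P^\tth_{s',s}\varphi|_{5/2}\le C|\varphi|_3$. Let $\rho=R_\omega[f]$ and $\rho'=R_\omega[f+k]$. For each type and $s\ge t$, It\^o's formula, \eqref{udiff} and \eqref{pinsker} yield
\begin{equation}\label{rhodiff}
\begin{aligned}
\la\varphi,\rho'_s-\rho_s\ra&=\int_t^s\la(\alpha[f+k]-\alpha)\cdot\pa_y\mathsf P_{s',s}\varphi,\rho'_{s'}\ra\,ds'\\
&=\int_t^s\la\dot\alpha\cdot\pa_y\mathsf P_{s',s}\varphi,\rho_{s'}\ra\,ds'+O(|\varphi|_3\|k\|^2).
\end{aligned}
\end{equation}
By Assumption \ref{smooth}, in the norm of $\cX$,
\begin{equation}\label{Fdiff}
\Phi[\nu,\mu]=\int_I\Big\la\dm\Phi(\cdot,\mu,\cdot,\tth),\nu^\tth-\mu^\tth\Big\ra\l(d\tth)+O(d_1(\mu,\nu)^2),
\end{equation}
and likewise for $G$. Integrals of fields are always taken pointwise in $(\th,s,x,p)$. The norm of $\cX$ is equivalent to a supremum of values, derivatives and difference quotients at fixed times. We may therefore apply \eqref{rhodiff} to each of these functionals of $\dm\Phi$ and $\dm G$. This produces a bounded linear operator $A_{\omega,f}$ on $\cX$ with
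\begin{equation}\label{Psidiff}
\|\Psi_\omega(f+k)-\Psi_\omega(f)-A_{\omega,f}k\|\le C\|k\|^2 .
\end{equation}
Compare \eqref{Psidiff} at two base points at distance $\delta\le1$, using $\|k\|=\sqrt\delta$. Do the same with \eqref{udiff}. This gives
\begin{equation}\label{Acont}
\|A_{\omega,f}-A_{\omega',f'}\|\le C\big(|\omega-\omega'|+\|f-f'\|\big)^{1/2},\qquad\sup|U_fk-U_{f'}k|\le C\|f-f'\|^{1/2}\|k\| .
\end{equation}

\emph{Step 2: the linearized system.} Let $A=A_{\omega,f^\omega}$ and $\sigma\in[0,1]$. The flow $m^\omega$ is the equilibrium of the game with private data $\bH+(1-\sigma)\bF(m^\omega)$ and interaction $\sigma(\Phi,G)$. By \eqref{Psidiff}, the best response map of this game sends $m=R_\omega[f^\omega+\e k]$ to $R_\omega[f^\omega+\e\sigma Ak+O(\e^2)]$. Theorem \ref{error} and \eqref{Rlip} give
\[
\e\|Ak\|\le L\,\bd(m,m^\omega)+O(\e^2)\le C\e\|k-\sigma Ak\|+O(\e^2).
\]
Hence $\|k\|\le C\|(1-\sigma A)k\|$, uniformly in $\sigma\in[0,1]$. Starting from $\sigma=0$, finitely many Neumann series show that $1-A$ is invertible, that $\|(1-A)^{-1}\|\le C$, and that $(1-A)^{-1}$ is a norm limit of polynomials in $A$.

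\emph{Step 3: the derivative in $\mu$.} Let $k_\omega(y,\tth)\in\cX$ be the field with components
\[
\Big\la\dm\Phi(\th,x,p,m_s^\omega,\cdot,\tth),R_{t,\delta_y}[f^\omega]^\tth_s\Big\ra,\qquad
\Big\la\dm G(\th,x,m_T^\omega,\cdot,\tth),R_{t,\delta_y}[f^\omega]^\tth_T\Big\ra .
\]
As functions of $y$, these are $\mathsf P^\tth_{t,s\vee t}$ and $\mathsf P^\tth_{t,T}$ applied to $C^3_b$ functions. So $y\mapsto k_\omega(y,\tth)$ is bounded in $C^{2,1/2}_b(\dbR^d;\cX)$. By \eqref{Rlip} and \eqref{stab}, $\|k_\omega(y,\tth)-k_{\omega'}(y,\tth)\|\le C|\omega-\omega'|$.

Let $\omega'=(t,\nu)$ and $\bar k=\int_I\la k_\omega(\cdot,\tth),\nu^\tth-\mu^\tth\ra\l(d\tth)$. The response to a fixed field is affine in the initial law. So \eqref{Fdiff} gives $\Psi_{\omega'}(f^\omega)-\Psi_\omega(f^\omega)=\bar k+O(d_1(\mu,\nu)^2)$. By \eqref{Psidiff} and \eqref{Acont},
\[
f^{\omega'}-f^\omega=A(f^{\omega'}-f^\omega)+\bar k+O(d_1(\mu,\nu)^{3/2}).
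\]
Together with Step 2 and \eqref{udiff}, this yields
\begin{equation}\label{Vdiff}
V(\th,t,x,\nu)-V(\th,t,x,\mu)=\big[U_{f^\omega}(1-A)^{-1}\bar k\big](\th,t,x)+O(d_1(\mu,\nu)^{3/2}).
\end{equation}
Through the Duhamel series and \eqref{rhodiff}, the operators $U_{f^\omega}$ and $A$ are built from differentiation, composition with Borel maps, and integration against Borel kernels. So they send bounded jointly Borel families of fields to jointly Borel families, and by Fubini's theorem they commute with integration over the parameter. Both properties pass to polynomials in $A$ and to norm limits, hence to $(1-A)^{-1}$. Define
\[
\dm V(\th,t,x,\mu,y,\tth)=\big[U_{f^\omega}(1-A)^{-1}k_\omega(y,\tth)\big](\th,t,x).
\]
This function is Borel and is bounded in $C_b^{2,1/2}$ as a function of $y$. By \eqref{Acont}, it is continuous in $(t,x,\mu)$, uniformly in $y$. By interpolation, its first two derivatives in $y$ are continuous. Applying \eqref{Vdiff} along the segment from $\mu$ to $\nu$ shows that it satisfies \eqref{lfd}.

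\emph{Step 4: the equation.} By uniqueness, the restriction of $m^\omega$ to $[s,T]$ is the equilibrium from $(s,m_s^\omega)$. So $V(\th,s,x,m_s^\omega)=u(\th,s,x)$ for $s\ge t$, where $u=u[f^\omega]$. For $h>0$,
\begin{align*}
V(\th,t+h,x,\mu)-V(\th,t,x,\mu)={}&\big[u(\th,t+h,x)-u(\th,t,x)\big]\\
&-\big[V(\th,t+h,x,m^\omega_{t+h})-V(\th,t+h,x,\mu)\big].
\end{align*}
Divide by $h$, let $h\downarrow0$, and use \eqref{hjb} and \eqref{chain}. The right derivative of $V$ in $t$ exists and is given by \eqref{master}. This expression is bounded and continuous, so $V$ is $C^1$ in $t$. The terminal condition holds by construction. Thus $V$ is a classical solution.
\end{proof}

\end{document}
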